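# A Short Convexity Proof of Local Stability for Nonlinear Dynamic Periodic Event-Triggered Control with Bounded Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Hertneck, Linsenmayer and Allgöwer on dynamic periodic event-triggered control (PETC) of nonlinear systems. Their trigger rule, sampling period bound and assumptions are kept: a zero-order hold, acknowledged transmissions with a bounded number of successive losses, and a known Lyapunov function with Lipschitz and non-oscillation conditions on a level set. The proof rests on the observation that the trigger rule compares a convex function with a straight line. One induction over the sampling times then keeps the Lyapunov function below that line. Local asymptotic stability and the convergence bound follow directly, and the latter holds without the time shift of the original statement.

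## I. Introduction

In networked control systems (NCS), measurements reach the actuator over a shared channel that may drop packets. Event-triggered control (ETC) relieves the channel by transmitting only when a state dependent rule asks for it [1]. In periodic event-triggered control (PETC), the rule is checked only at equidistant times [2]. A stability proof must then account both for the motion between two checks and for transmissions that fail.

For linear systems, PETC with a bounded number of successive losses is studied in [3]. For nonlinear systems without losses, ETC and PETC with a prescribed convergence rate are obtained in [4] from a control Lyapunov function. In [5], Hertneck, Linsenmayer and Allgöwer combine these ideas. Their main theorem guarantees local asymptotic stability despite up to $m$ successive losses, together with a prescribed convergence bound that is delayed by $m+1$ sampling periods.

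The proof in [5] imports a derivative estimate from [4] and a theorem on non-monotonic Lyapunov functions from [6]. Within each interval between receptions, it runs a further induction over the sampling times without transmission, and it carries different bounds at and between sampling times. The model-based variant in [7], which has no losses, uses the same ingredients and also has a time shift. We know of no simpler published proof.

In this paper, we prove [5, Theorem 1] under its original assumptions from a single invariant. The threshold of the trigger rule is a straight line, and the predicted bound on the Lyapunov function is convex. If the prediction is below the line at both ends of its horizon, it is therefore below the line throughout. A lost packet changes neither the line nor the end of the horizon, so it requires no estimate. We use no stability theorem for discontinuous systems, and we prove the required estimate from [4] in a few lines. Only calculus and the basic existence theory of differential equations are assumed.

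The mechanism, the prediction and the computation behind the sampling period are due to [5]. Convexity is also used there, but only to bound the prediction by the larger of its two end values. Letting a Lyapunov function move freely below a decreasing threshold is known from continuously monitored ETC [8], [9], and our induction resembles recursive feasibility arguments in predictive control.

Section II fixes the setup, and Section III proves two basic results. The theorem is stated in Section IV and illustrated in Section V. Section VI concludes, and the Appendix contains the proofs for Section IV.

*Notation:* We write $\mathbb N_0=\mathbb N\cup\{0\}$ and $\|\cdot\|$ for the Euclidean norm. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\alpha:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\alpha(0)=0$. The gradient of $V$ is the row vector $V'$, and $\mathcal L_fV(x,u):=V'(x)f(x,u)$.

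## II. Problem Setup

This section recalls the setting of [5]. The indices $\gamma$ and $c$ used there are dropped from the Lyapunov function and the constants.

### A. Basic Setup

Let $f:\mathbb R^n\times\mathbb R^b\to\mathbb R^n$ be smooth with $f(0,0)=0$, and let $\kappa:\mathbb R^n\to\mathbb R^b$ be a feedback law. The actuator receives the state at times $0=\tau_0<\tau_1<\dots$ and holds it in between:

$$
\dot x=f(x,\kappa(\hat x)),\qquad x(0)=x_0,\qquad \hat x(t)=x(\tau_k)\ \text{ for }\tau_k\le t<\tau_{k+1}. \tag{1}
$$

This is a discontinuous dynamical system (DDS) with state $\xi=(x,\hat x)$. Should there be a last reception $\tau_k$, we set $\tau_{k+1}=\infty$.

Fix a differentiable, positive definite function $V:\mathbb R^n\to\mathbb R$, a level $c>0$, and the set $\mathcal X_c:=\{x\mid V(x)\le c\}$.

**Assumption 1.** There are $\alpha_1,\alpha_2,\gamma\in\mathcal K$ such that, for all $x\in\mathcal X_c$,

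$$
\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\qquad \mathcal L_fV(x,\kappa(x))\le-\gamma(V(x)). \tag{2}
$$

### B. Network Model and Triggering Strategy

Transmissions can be attempted at the sampling times $zh$, where $z\in\mathbb N_0$ and $h>0$. The attempt at time $0$ succeeds.

**Assumption 2.** At most $m\in\mathbb N_0$ transmitted packets in a row are lost, and every successful transmission is acknowledged.

Each sampling time thus has one of three outcomes: *success*, *loss*, or *silence* (no attempt). As in [5], at most $m$ losses occur after a success before the next success.

### C. Convergence Criterion and Control Objective

For $\sigma\in(0,1)$, let $S(t)=S(t,x_0)\ge0$ solve

$$
\dot S=-\sigma\gamma(S),\qquad S(0)=V(x_0). \tag{3}
$$

The objective in [5] is asymptotic stability of $\xi=0$, with convergence from every $x_0\in\mathcal X_c$, together with

$$
V\big(x(t+(m+1)h)\big)\le S(t)\qquad\text{for all }t\ge0. \tag{4}
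$$

Since $S$ is nonincreasing, (4) follows from the unshifted bound $V(x(t))\le S(t)$, which we will prove.

## III. Basic Results

We first reduce the control objective to one inequality. We then bound $V$ along solutions with a constant input.

### A. A Sufficient Condition for Stability and Convergence

With each reception we associate the value $V_k:=V(x(\tau_k))$ and the line

$$
\ell_k(t):=V_k-(t-\tau_k)\,\sigma\gamma(V_k). \tag{5}
$$

The comparison of these lines with $S$ below corresponds to [5, Proposition 3].

**Proposition 1.** Let $\gamma\in\mathcal K$, and let a solution of (1) on $[0,\infty)$ satisfy

$$
V(x(t))\le\ell_k(t)\qquad\text{for all }k\text{ and }\tau_k\le t\le\tau_{k+1}. \tag{6}
$$

Then, for all $t\ge0$,

$$
V(x(t))\le S(t), \tag{7}
$$

$$
V(x(t))\le V(\hat x(t))\le V(x_0),\qquad \sigma t\,\gamma\big(V(\hat x(t))\big)\le V(x_0). \tag{8}
$$

*Proof.* Suppose that $V_k\le S(\tau_k)$, which is true for $k=0$. At any $t\ge\tau_k$ where $\ell_k-S$ is positive, we have $S(t)<V_k$, so its derivative $\sigma\gamma(S(t))-\sigma\gamma(V_k)$ is negative. Hence $\ell_k-S$ cannot become positive. By (6), this gives (7) on $[\tau_k,\tau_{k+1}]$, including $V_{k+1}\le S(\tau_{k+1})$. Induction proves (7).

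For $\tau_k\le t<\tau_{k+1}$, we have $V(\hat x(t))=V_k$, and (6) gives $V(x(t))\le V_k\le\dots\le V_0$. Thus $\ell_0,\dots,\ell_k$ all have slope at most $-\sigma\gamma(V_k)$. Chaining (6) yields $0\le V(x(t))\le V_0-\sigma t\gamma(V_k)$, which proves (8). ∎

### B. A Convex Bound on the Lyapunov Function

The remaining assumptions of [5] originate in [4]. Write

$$
Q(x,u):=\|V'(x)\|\,\|f(x,u)\|+\|f(x,u)\|^2 .
$$

**Assumption 3.** The maps $f(\cdot,u)$, $u\in\kappa(\mathcal X_c)$, have a common Lipschitz constant $L_1$ on $\mathcal X_c$.

**Assumption 4.** The gradient $V'$ has Lipschitz constant $L_2$ on $\mathcal X_c$.

**Assumption 5.** There is a constant $M$ with $Q(x,\kappa(x))\le M\,|\mathcal L_fV(x,\kappa(x))|$ on $\mathcal X_c$.

In [5], the non-oscillation condition in Assumption 5 is stated with a bounded function in place of $M$. Our $M$ is its supremum, called $M_{\max,c}$ there.

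The prediction from [5], for a state $y$, an input $u$ and a time $\theta\ge0$, is

$$
B(\theta;y,u):=V(y)+\theta\,\mathcal L_fV(y,u)+\tfrac23\,\theta^{3/2}\mu\,Q(y,u), \tag{9}
$$

where $\mu:=\sqrt e\,\max\{L_1,\,L_2(1+L_1\sqrt e)\}$. It is convex in $\theta$. The next result is an integrated form of the estimate from [4] that is quoted in [5, Corollary 1].

**Proposition 2.** Let Assumptions 3 and 4 hold. Let $y\in\mathcal X_c$, $u\in\kappa(\mathcal X_c)$ and $0<r\le(1+2L_1)^{-1}$, and write $B=B(\cdot\,;y,u)$. If $B(r)<c$, then the solution of $\dot\varphi=f(\varphi,u)$, $\varphi(0)=y$, exists on $[0,r]$ and satisfies $V(\varphi(\theta))\le B(\theta)$ there.

*Proof.* Consider $\theta\in[0,r]$ such that $\varphi$ exists and stays in $\mathcal X_c$ on $[0,\theta]$. Put $F:=\|f(y,u)\|$ and $d:=\max_{[0,\theta]}\|\varphi-y\|$. The speed of $\varphi$ on $[0,\theta]$ is at most $F+L_1d$, so $d\le\theta(F+L_1d)$. The bound on $r$ gives $1-L_1\theta\ge(1+\theta)/2\ge\sqrt\theta$, and hence $d\le\sqrt\theta F\le F$. At $\varphi=\varphi(\theta)$, it follows that

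$$
\begin{aligned}
\mathcal L_fV(\varphi,u)-\mathcal L_fV(y,u)
&=V'(y)\big[f(\varphi,u)-f(y,u)\big]+\big[V'(\varphi)-V'(y)\big]f(\varphi,u)\\
&\le d\,\big(L_1\|V'(y)\|+L_2(1+L_1)F\big)\\
&\le\sqrt\theta\,\mu\,Q(y,u).
\end{aligned}
$$

This says that $(V\circ\varphi)'(\theta)\le B'(\theta)$. So $V\circ\varphi\le B$ holds on $[0,r]$ for as long as $\varphi$ stays in $\mathcal X_c$.

It remains to exclude an early exit. Since $B$ is convex with $B(0)\le c$ and $B(r)<c$, we have $B<c$ on $(0,r]$, and $B'(0)<0$ if $B(0)=c$. The functions $V\circ\varphi$ and $B$ have the same value and slope at $0$, so $\varphi$ stays in $\mathcal X_c$ for a positive time. Let $T\in(0,r]$ be the supremum of the times $\theta$ considered above. As $\|\varphi-y\|\le F$ on $[0,T)$, the solution extends beyond $T$, and $V(\varphi(T))\le B(T)<c$. By continuity, this forces $T=r$. ∎

## IV. Main Results

We now state the sampling period bound and the mechanism of [5], followed by the theorem.

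### A. The Bound on the Sampling Period

The horizon $H:=(m+1)h$ is required to satisfy

$$
H\le h_{\sigma\text{-MASP}}:=\min\left\{\left(\frac{3(1-\sigma)}{2\mu M}\right)^2,\ \frac1{1+2L_1}\right\}, \tag{10}
$$

where MASP stands for maximum admissible sampling period. The second term allows us to apply Proposition 2. The first ensures that a prediction made at a reception ends on or below the new line.

**Lemma 1** (cf. the proof of [5, Lemma 1])**.** Let Assumptions 1 and 5 and (10) hold. Then, for every $y\in\mathcal X_c$,

$$
B(H;y,\kappa(y))\le V(y)-H\sigma\gamma(V(y)).
$$

*Proof.* See Appendix A. ∎

### B. The Dynamic PETC Mechanism

The mechanism stores the last reception time $\tau$, its line $\ell$ from (5), the held input $u_*$, and the number $\bar m$ of losses since $\tau$. It has a timeout parameter $\nu\in\mathbb N$.

> **Algorithm 1** (from [5]), executed at $s=zh$.
>
> 1. If $z=0$, transmit. Otherwise, with $r=(m-\bar m+1)h$, transmit if and only if
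> $$s-\tau>\nu h\qquad\text{or}\qquad B(r;x(s),u_*)\ge\ell(s+r).$$
> 2. After a success, set $\tau\leftarrow s$, $u_*\leftarrow\kappa(x(s))$, $\bar m\leftarrow0$, and let $\ell$ be the line of this reception.
> 3. After a loss, set $\bar m\leftarrow\bar m+1$.

Only the notation differs from [5]. There, $\tau$ is $i^{\rm ref}h$, the prediction $B(r;x(s),u_*)$ is $V_\gamma(x(zh))+\sigma_z$, and $\ell(s+r)$ is $V^{\rm ref}-(z-i^{\rm ref}+m-\bar m+1)h\sigma\gamma(V^{\rm ref})$.

**Theorem 1.** Let Assumptions 1–5 hold, let $\sigma\in(0,1)$ and $\nu\in\mathbb N$, and let $h$ satisfy (10). Let the transmissions in (1) be triggered by Algorithm 1, with a success at time $0$. Then, for every $x_0\in\mathcal X_c$ and every admissible loss pattern, the solution exists on $[0,\infty)$ and satisfies

$$
V(x(t))\le S(t,x_0)\qquad\text{for all }t\ge0 .
$$

In particular, (4) holds. Moreover, $\xi=0$ is locally asymptotically stable for the DDS (1) and attracts every solution with $x_0\in\mathcal X_c$.

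*Proof.* See Appendix B. ∎

**Remark 1.** The proof uses only one property of the trigger rule: silence implies $B(r;x(s),u_*)\le\ell(s+r)$. Additional transmissions are therefore harmless under Assumption 2, which covers the adaptive rule in [5, Remark 4]. The timeout ensures $\tau_{k+1}-\tau_k\le(\nu+m+1)h$, but the theorem also holds without it.

**Remark 2.** The time shift in [5] enters when $B$ is bounded by the larger of its two end values, since this discards the slope of $\ell$. Applying convexity to $B-\ell$ keeps the slope. This is why one inequality suffices both at and between sampling times.

## V. Numerical Example

The following example shows all three outcomes. Let $\dot x=u$, $\kappa(x)=-x$, $V(x)=x^2/2$ and $\gamma(v)=2v$. Then $L_1=0$, $L_2=1$, $M=2$ and $\mu=\sqrt e$ for every $c$. For $\sigma=1/4$, we get $h_{\sigma\text{-MASP}}=81/(256e)\approx0.116$. We take $m=1$, $h=0.05$, $\nu=100$ and $V(x_0)=1=c$.

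Up to time $\tau_1$, we have $V(x(t))=(1-t)^2$, $\ell(t)=1-t/2$, and

$$
B(r;x(s),u_*)=(1-s)^2-2r(1-s)+\tfrac43\sqrt e\,r^{3/2}\big(1+|1-s|\big).
$$

The first attempt after time $0$ occurs at $s=1.35$. Suppose that it is lost.

| $s$ | $r$ in the test | $B$ (rounded) | $\ell(s+r)$ | Outcome | End of horizon afterwards |
|---|---|---|---|---|---|
| 1.30 | 0.10 | 0.240 | 0.300 | silence | 1.40 |
| 1.35 | 0.10 | 0.286 | 0.275 | loss | 1.40 |
| 1.40 | 0.05 | 0.234 | 0.275 | silence | 1.45 |
| 1.45 | 0.05 | 0.283 | 0.250 | success | 1.55 |

The loss leaves the end of the horizon in place, while silence and success advance it. The Lyapunov function increases on $(1,1.45)$ but remains below $\ell$.

## VI. Conclusion

We proved the main theorem of [5], under its original assumptions, by one induction that keeps the Lyapunov function below the threshold line of the trigger rule. The argument needs no theory of non-monotonic Lyapunov functions, and it removes the time shift from the convergence bound. It relies on the convexity of $B-\ell$, so we make no claim about the exponential threshold suggested in [5, Remark 3].

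## Appendix

### A. Proof for Lemma 1

Let $a:=-\mathcal L_fV(y,\kappa(y))$. By Assumptions 1 and 5, $a\ge\gamma(V(y))\ge0$ and $Q(y,\kappa(y))\le Ma$. By (10), $\frac23\mu M\sqrt H\le1-\sigma$. Therefore

$$
B(H;y,\kappa(y))\le V(y)-Ha\big(1-\tfrac23\mu M\sqrt H\big)\le V(y)-H\sigma\gamma(V(y)).\qquad ∎
$$

### B. Proof for Theorem 1

Let $\tau,\ell,u_*,\bar m$ denote the stored values *after* Algorithm 1 has run at $s=zh$, and put $r=(m-\bar m+1)h$. Assumption 2 gives $h\le r\le H$. We prove the following invariant by induction on $z$.

> **(I)** The solution of (1) exists up to time $s$, and $\hat x(s)\in\mathcal X_c$. Its continuation from $x(s)$ under the constant input $u_*$ exists on $[s,s+r]$ and satisfies $V\le\ell$ there.

For $z=0$, we have $x(s)=x_0\in\mathcal X_c$, and the outcome is a success. For $z\ge1$, the previous horizon has length at least $h$. So (I) at $z-1$ shows that the solution exists up to $s$ and that $V(x(s))$ lies on or below the previous line. In particular, $x(s)\in\mathcal X_c$, and hence $\hat x(s)\in\mathcal X_c$ whatever the outcome.

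After a *loss*, $u_*$ and $\ell$ are unchanged. So is $s+r$, because $s$ has grown by $h$ and $r$ has shrunk by $h$. Thus (I) is inherited from $z-1$.

In the other two cases, $B=B(\cdot\,;x(s),u_*)$ satisfies

$$
B(0)\le\ell(s),\qquad B(r)\le\ell(s+r). \tag{11}
$$

- After *silence*, $\ell$ is unchanged, so the first inequality was just noted. The second holds because no transmission was triggered.
- After a *success*, $\ell(s)=V(x(s))$ and $r=H$. The first inequality is an equality, and the second is Lemma 1.

Since $B$ is convex and $\ell$ is affine, (11) gives $B(\theta)\le\ell(s+\theta)$ for all $\theta\in[0,r]$. Also $\ell(s+r)<c$, because $\ell$ is nonincreasing and either $\ell(\tau)<c$, or $\ell(\tau)=c$ and its slope is negative. Hence $B(r)<c$, and Proposition 2 yields (I). This completes the induction.

On $[s,s+h]$, the true solution coincides with the continuation in (I). It therefore exists for all times and satisfies (6). Proposition 1 gives (7), and thus (4).

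Finally, (2) and (8) show that

$$
\alpha_1\big(\max\{\|x(t)\|,\|\hat x(t)\|\}\big)\le V(\hat x(t))\le\alpha_2(\|x_0\|),
$$

which proves stability. By (8), also $\gamma(V(\hat x(t)))\le c/(\sigma t)$ for $t>0$. Hence $V(\hat x(t))\to0$ and $\xi(t)\to0$, uniformly in $x_0\in\mathcal X_c$ and in the loss pattern. ∎
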